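# Viscosity Approximation of Zeros of Accretive Operators beyond Uniformly Gâteaux Differentiable Norms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two viscosity proximal point algorithms with Meir–Keeler contractions, for accretive operators that have a zero and satisfy a range condition. The usual convergence theorems require a weakly continuous duality mapping or a uniformly Gâteaux differentiable norm. We introduce a strictly weaker property, central smoothness. In a reflexive centrally smooth space, if $\sum\alpha_n=\infty$ and $\alpha_n/\min\{1,r_n^2\}\to0$, the iterates are relatively compact and cluster only at zeros. They converge strongly if the space is also smooth. When the operator may vary from step to step, subject to a condition on asymptotic centers and with $r_n\to\infty$, smoothness and central smoothness together characterize the Banach spaces in which the algorithms always converge. We give applications to spaces with Opial's condition, Orlicz spaces and nonexpansive semigroups.

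**Keywords** Viscosity approximation · Accretive operator · Strong convergence · Asymptotic center · Meir–Keeler contraction

**Mathematics Subject Classification** 47H06 · 47H09 · 47J25 · 46B20

## 1 Introduction

Let $X$ be a real Banach space with normalized duality mapping
$$J(x)=\{j\in X^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\},$$
and let $C\subset X$ be nonempty, closed and convex. An operator $A:X\to2^X$ is *accretive* if for all $a\in Ax$ and $b\in Ay$ there is $j\in J(x-y)$ with $\langle a-b,j\rangle\ge0$. In that case $\|x-y\|\le\|x-y+\lambda(a-b)\|$ for $\lambda>0$. **All accretive operators in this paper are assumed to satisfy the range condition**
$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).\tag{1.1}$$
The resolvent $J_r^A=(I+rA)^{-1}$ is then a nonexpansive self-mapping of $C$ with fixed point set $A^{-1}0$. An example is $A=I-T$ with $T:C\to C$ nonexpansive.

Given $f:C\to C$, $x_1\in C$, $\{\alpha_n\}\subset(0,1)$ and $\{r_n\}\subset(0,\infty)$, we consider the algorithms
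$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J^A_{r_n}x_n,\tag{1.2}$$
$$x_{n+1}=J^A_{r_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big).\tag{1.3}$$
The classical control conditions are

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $r_n\to\infty$.

Reich proved that $J_r^Au$ converges strongly as $r\to\infty$ in reflexive spaces with a weakly continuous duality mapping [12] and in uniformly smooth spaces [13]; see also Takahashi and Ueda [21]. In 2007, Takahashi [20] obtained the convergence of (1.2), for a contraction $f$, in the setting of reflexive spaces with a uniformly Gâteaux differentiable norm. Petruşel and Yao [11] allowed generalized contractions. The fixed point hypothesis customary in this setting is automatic by a recent theorem [10].

Song et al. [16] studied (1.3) with constant $f$. Sunthrayuth, Cho and Kumam [17, Theorems 3.2 and 3.3] then treated both algorithms under (C1) and (C2), for a Meir–Keeler contraction $f$, in reflexive spaces with a weakly continuous duality mapping. For constant $f$, Aoyama and Toyoda [1] relaxed (C2) in (1.2) to $\inf r_n>0$ in uniformly convex spaces with a uniformly Gâteaux differentiable norm.

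In all these spaces $J$ is norm-to-weak\* uniformly continuous on bounded sets. The standard proof, going back to Shioji and Takahashi [14], identifies the limit $x^*$ in advance and uses such continuity to show that
$$\limsup_{n\to\infty}\langle f(x^*)-x^*,J(x_n-x^*)\rangle\le0.\tag{1.4}$$

In this paper we dispense with this uniform continuity. We assume only *central smoothness* (Definition 2.3), which controls $J(y_k-q)$ when $q$ is a Δ-limit of $\{y_k\}$. Since $x^*$ is not known beforehand to be such a limit, (1.4) is not directly available. Instead we prove first that the iterates are relatively compact, by a differential inequality for their asymptotic radius in the time variable $\alpha_1+\dots+\alpha_n$. The use of this time variable is borrowed from stochastic approximation [2].

Our main result, Theorem 3.3, gives strong convergence of (1.2) and (1.3) in every reflexive, smooth, centrally smooth space, when $A$ has a zero, $f$ is a Meir–Keeler contraction, and

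(C3) $\sum_n\alpha_n=\infty$ and $\alpha_n/\min\{1,r_n^2\}\to0$.

Condition (C3) follows from (C1) and $\inf r_n>0$. The class of spaces contains all those above, and Examples 4.2 and 5.2 show that it is strictly larger. Without smoothness, the iterates are still relatively compact and cluster only at zeros.

We also prove a converse. For varying operators that are *centered* (Definition 2.6), under (C1) and (C2), the two geometric conditions are necessary and sufficient (Theorems 3.4 and 3.5). Smoothness is necessary already for a single operator. We do not claim that central smoothness is necessary for a single operator.

## 2 Preliminaries

The space $X$ is *smooth* if $J$ is single-valued, and then $J$ is norm-to-weak\* continuous. If the norm is uniformly Gâteaux differentiable, then $x\mapsto\langle v,Jx\rangle$ is uniformly continuous on the unit sphere $S(X)$ for each $v\in X$ (see [19]). We say that $X$ has a *weakly continuous duality mapping* if, for some gauge $\varphi$, the mapping $J_\varphi(x)=\varphi(\|x\|)J(x)/\|x\|$, $J_\varphi(0)=0$, is single-valued and sequentially weak-to-weak\* continuous. *Opial's condition* means that $y_k\rightharpoonup y\ne x$ implies $\limsup\|y_k-y\|<\limsup\|y_k-x\|$.

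A mapping $f:C\to C$ is a *Meir–Keeler contraction* if for each $\epsilon>0$ there is $\delta>0$ such that $\epsilon\le\|x-y\|<\epsilon+\delta$ implies $\|f(x)-f(y)\|<\epsilon$. Such an $f$ is nonexpansive, and $T\circ f$ is again a Meir–Keeler contraction for nonexpansive $T:C\to C$.

**Lemma 2.1** (Meir and Keeler [9], Suzuki [18]) *A Meir–Keeler contraction $f:C\to C$ has a unique fixed point. For each $\epsilon>0$ there is $\gamma(\epsilon)\in(0,1)$ such that*
$$\|f(x)-f(y)\|\le(1-\gamma(\epsilon))D\quad\text{whenever }D\ge\max\{\epsilon,\|x-y\|\}.$$

Indeed, [18] gives $k\in(0,1)$ with $\|f(x)-f(y)\|\le k\|x-y\|$ for $\|x-y\|\ge\epsilon/2$, and we take $1-\gamma(\epsilon)=\max\{k,1/2\}$.

**Lemma 2.2** (OpenAI [10]) *Every nonexpansive self-mapping of a nonempty bounded closed convex subset of a reflexive Banach space has a fixed point.*

Following Lim [8], a bounded sequence $\{y_k\}$ in a set $D$ *Δ-converges in $D$* to $q\in D$ if
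$$\limsup_{k\to\infty}\big(\|y_k-q\|-\|y_k-x\|\big)\le0,\quad\forall x\in D.$$

**Definition 2.3** The space $X$ is *centrally smooth* if, whenever $D\subset X$ is closed and convex, $\{y_k\}$ Δ-converges in $D$ to $q$, and $j_k\in J(y_k-q)$, we have
$$\limsup_{k\to\infty}\langle u-q,j_k\rangle\le0,\quad\forall u\in D.$$

The link between Δ-convergence and the duality mapping is known for uniformly convex and uniformly smooth spaces [15]. Central smoothness does not imply smoothness: every finite-dimensional space has it, since there a Δ-limit is a norm limit.

**Lemma 2.4** *Let $X$ be smooth. Suppose there are $\kappa\ge1$ and $c:S(X)\to[1,\kappa]$ such that $x\mapsto c(x)\langle v,Jx\rangle$ is uniformly continuous on $S(X)$ for each $v\in X$. Then $X$ is centrally smooth. This applies with $c\equiv1$ if the norm is uniformly Gâteaux differentiable, or if $X$ is reflexive with a weakly continuous duality mapping.*

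*Proof* Suppose central smoothness fails. After translating and passing to a subsequence, $\{y_k\}$ Δ-converges in $D$ to $0$ and $\inf_k\langle u,Jy_k\rangle>0$ for some $u\in D$. In particular $\inf_k\|y_k\|>0$.

Write $\hat x=x/\|x\|$. There is $\eta>0$ with $c(\hat y_k)\langle u,J\hat y_k\rangle\ge2\eta$ for all $k$. By uniform continuity, there is $\lambda\in(0,1)$ such that $z_k=y_k-\lambda u$ is nonzero and satisfies $c(\hat z_k)\langle u,J\hat z_k\rangle\ge\eta$ for all $k$. Hence
$$\|y_k\|\ge\langle z_k+\lambda u,J\hat z_k\rangle\ge\|y_k-\lambda u\|+\lambda\eta/\kappa.$$
As $\lambda u\in D$, this contradicts Δ-convergence.

For the last case, note that $J_\varphi=\varphi(1)J$ on $S(X)$. Two sequences in $S(X)$ whose difference tends to $0$ have a common weak limit along a subsequence, which gives the required uniform continuity. □

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. "For most $k$" means for all $k$ in some member of $\mathcal U$. The *radius* of a bounded sequence $\{y_k\}\subset C$ is
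$$\operatorname{rad}\{y_k\}=\inf_{x\in C}\lim_{\mathcal U}\|y_k-x\|,$$
and a point of $C$ attaining this infimum is a *center*. Sequences whose difference tends to $0$ have the same centers.

**Lemma 2.5** *Let $X$ be centrally smooth, $B\subset C$ bounded and countable, $q,u\in C$ and $\eta>0$. There is $\delta>0$ such that, for all $\{y_k\}\subset B$ and $j_k\in J(y_k-q)$,*
$$\lim_{\mathcal U}\|y_k-q\|\le\operatorname{rad}\{y_k\}+\delta\quad\Longrightarrow\quad\lim_{\mathcal U}\langle u-q,j_k\rangle\le\eta.$$

*Proof* Let $\{z_l\}$ be dense in $D=\overline{\operatorname{conv}}(B\cup\{q,u\})$. Suppose the implication fails for every $\delta=1/i$. From the $i$th offending sequence we can select a term $y_i'\in B$ and $j_i'\in J(y_i'-q)$ with
$$\langle u-q,j_i'\rangle>\eta,\qquad\|y_i'-q\|\le\|y_i'-z_l\|+2/i\quad(l\le i).$$
Then $\{y_i'\}$ Δ-converges in $D$ to $q$, contrary to Definition 2.3. □

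**Definition 2.6** Let $\{A_n\}$ be accretive operators satisfying (1.1) with the same $C$. A bounded sequence $\{y_k\}$ is an *approximate zero sequence* if there are $n_k\to\infty$ and $a_k\in A_{n_k}y_k$ with $a_k\to0$. We call $\{A_n\}$ *centered on $F$* if $\emptyset\ne F\subset\bigcap_nA_n^{-1}0$ and every approximate zero sequence has a center in $F$.

In reflexive spaces with Opial's condition, this is the familiar requirement that weak limits of approximate zeros belong to $F$; see Section 4.

**Lemma 2.7** *Let $X$ be reflexive and $A$ accretive with $A^{-1}0\ne\emptyset$. Every bounded sequence $\{y_k\}\subset C$ with $\|y_k-J_1^Ay_k\|\to0$ has a center in $A^{-1}0$. In particular, the constant sequence $A_n=A$ is centered on $A^{-1}0$.*

*Proof* The function $\tau(x)=\lim_{\mathcal U}\|y_k-x\|$ is convex, continuous and coercive, and $\tau(J_1^Ax)\le\tau(x)$ on $C$. So the set $K$ of centers is nonempty, bounded, closed, convex and invariant under $J_1^A$. Apply Lemma 2.2. The last assertion follows from $\|y-J_1^Ay\|\le\|a\|$ for $a\in Ay$. □

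Lemma 2.2 is not needed here if $X$ satisfies Opial's condition, since then $K$ is a singleton. Nor is it needed if $X$ is strictly convex, since then the point of $K$ nearest to a given zero is fixed.

The next estimate serves only to replace (C2) by (C3). It combines Kobayashi's recursion [6] with a probabilistic comparison in the spirit of Cominetti, Soto and Vaisman [4].

**Lemma 2.8** *Let $A$ be accretive, $p\in A^{-1}0$, $y_0\in C$ and $y_i=J^A_{r_i}y_{i-1}$ for $1\le i\le n$. With $V=\sum_{i=1}^nr_i^2$,*
$$\|y_n-J_1^Ay_n\|\le\|y_{n-1}-y_n\|/r_n\le2\|y_0-p\|/\sqrt V.$$

*Proof* We have $(y_{i-1}-y_i)/r_i\in Ay_i$, which gives the first inequality. Put $d(i,k)=\|y_i-y_k\|$. For $1\le i<k\le n$ and $\theta=r_k/(r_i+r_k)$, accretivity with $\lambda=\theta r_i$ yields
$$d(i,k)\le\theta\,d(i-1,k)+(1-\theta)\,d(i,k-1).\tag{2.1}$$
Let $\xi_l,\xi_l'$ be independent exponential random variables of mean one, and set
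$$S_i=\sum_{l\le i}r_l\xi_l,\qquad S_k'=\sum_{l\le k}r_l\xi_l',\qquad W(i,k)=\mathbb E\operatorname{sgn}(S_k'-S_i).$$
The law of $r_k\xi_k'-r_i\xi_i$ is the mixture of the laws of $r_k\xi_k'$ and $-r_i\xi_i$ with weights $\theta$ and $1-\theta$. Hence $W$ satisfies (2.1) with equality. Also $W(i,i)=0$, and $W(0,k)=1$ for $k\ge1$. Since $d(0,k)\le2\|y_0-p\|$, induction on $i+k$ gives $d(i,k)\le2\|y_0-p\|W(i,k)$ for $i\le k$.

The variable $Z=S'_{n-1}-S_{n-1}$ is symmetric, so
$$W(n-1,n)=\mathbb P(|Z|<r_n\xi_n')=\mathbb E\,e^{-|Z|/r_n}=2r_ng(0),$$
where $g$ is the continuous density of $S_n'-S_n$. By Fourier inversion,
$$g(0)=\frac1{2\pi}\int_{\mathbb R}\prod_{i=1}^n\frac1{1+r_i^2t^2}\,dt\le\frac1{2\pi}\int_{\mathbb R}\frac{dt}{1+Vt^2}=\frac1{2\sqrt V}.$$
This proves the second inequality. □

## 3 Main Results

We begin with the implicit scheme. Here the asymptotic center argument of [13, 21] carries over.

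**Theorem 3.1** *Let $X$ be smooth and centrally smooth, let $\{A_n\}$ be centered on $F$, and let $f:C\to C$ be a Meir–Keeler contraction. There is a unique $x^*\in F$ such that*
$$\langle f(x^*)-x^*,J(z-x^*)\rangle\le0,\quad\forall z\in F.\tag{3.1}$$
*If $\lambda_n\to\infty$, the points defined by $\tilde x_n=J^{A_n}_{\lambda_n}f(\tilde x_n)$ converge strongly to $x^*$.*

*Proof* Fix $u\in C$ and put $z_n=J^{A_n}_{\lambda_n}u$. This sequence is bounded because $F\ne\emptyset$, and $(u-z_n)/\lambda_n\in A_nz_n$. By accretivity,
$$\|z_n-z\|^2\le\langle u-z,J(z_n-z)\rangle,\quad\forall z\in F.\tag{3.2}$$
Any subsequence $\{z_{n_k}\}$ is an approximate zero sequence, so it has a center $q\in F$. Lemma 2.5 and (3.2) with $z=q$ give $\lim_{\mathcal U}\|z_{n_k}-q\|=0$. Thus a further subsequence converges to $q$, and passing to the limit in (3.2) gives
$$\langle u-q,J(z-q)\rangle\le0,\quad\forall z\in F.\tag{3.3}$$

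If $q,q'\in F$ satisfy (3.3) for $u,u'$ respectively, then $\|q-q'\|^2\le\langle u-u',J(q-q')\rangle$. So (3.3) has a unique solution $Qu\in F$, the mapping $Q$ is nonexpansive, and $z_n\to Qu$. Inequality (3.1) says that $x^*=Qf(x^*)$, and Lemma 2.1 provides exactly one such point.

Finally, $\tilde x_n$ is well defined by Lemma 2.1, and
$$\|\tilde x_n-x^*\|\le\|f(\tilde x_n)-f(x^*)\|+\|J^{A_n}_{\lambda_n}f(x^*)-x^*\|.$$
The last term tends to $0$. If $\|\tilde x_n-x^*\|\ge\epsilon$, it is at least $\gamma(\epsilon)\epsilon$, so this happens for only finitely many $n$. □

If $X$ is also reflexive and $T:C\to C$ is nonexpansive with a fixed point, take $A_n=I-T$ and $\lambda=(1-t)/t$. We find that the net $x_t=tf(x_t)+(1-t)Tx_t$ converges strongly as $t\to0$, which extends [17, Theorem 3.1].

The following compactness principle is the main new step.

**Proposition 3.2** *Let $X$ be centrally smooth, $\emptyset\ne F\subset C$, $f:C\to C$ a Meir–Keeler contraction, and assume (C1). Let $x_n,v_n\in C$, $w_0=x_1$, and suppose that for $n\ge1$,*
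$$w_n=\alpha_nf(x_n)+(1-\alpha_n)v_n,\qquad\max\{\|x_n-q\|,\|v_n-q\|\}\le\|w_{n-1}-q\|\quad\forall q\in F.\tag{3.4}$$
*Then the three sequences are bounded. Suppose also that*

(H) *$\{w_{n_k}\}$ has a center in $F$ whenever $n_k\to\infty$.*

*Then the following hold.*

(i) *Every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point of $F$.*

(ii) *If $X$ is smooth and $x^*\in F$ satisfies (3.1), then $x_n\to x^*$.*

*Proof* For $q\in F$ write $d_n=\|w_n-q\|$. By (3.4),
$$d_n\le d_{n-1}+\alpha_n\|f(q)-q\|.\tag{3.5}$$
If $D\ge\max\{\epsilon,d_{n-1}\}$, $\gamma=\gamma(\epsilon)$ and $j\in J(w_n-q)$, then expanding $d_n^2=\langle w_n-q,j\rangle$ and using Lemma 2.1 gives
$$d_n^2\le(1-\gamma\alpha_n)Dd_n+\alpha_n\langle f(q)-q,j\rangle.\tag{3.6}$$
By induction, $d_n\le\max\{1,d_0,\|f(q)-q\|/\gamma(1)\}$. Hence the sequences are bounded.

*Step 1. The radius as a function of time.* Let $D_0=\operatorname{diam}\{w_n:n\ge0\}$. Any sequence drawn from this set has radius at most $D_0$, and its centers lie within $2D_0$ of $w_0$. So there is $M>0$ with $\|f(q)-q\|\le M$ for all such centers $q$.

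Put $s_n=\alpha_1+\dots+\alpha_n$ and $s_0=0$. Suppose that $m_k\to\infty$, $m_k\le l_k$ and $\lim_{\mathcal U}(s_{l_k}-s_{m_k})\le h$. By (H), $\{w_{m_k}\}$ has a center $q\in F$, and for any such $q$ inequality (3.5) gives
$$\operatorname{rad}\{w_{l_k}\}\le\lim_{\mathcal U}\|w_{l_k}-q\|\le\operatorname{rad}\{w_{m_k}\}+Mh.\tag{3.7}$$

Now fix a subsequence $\{w_{n_k}\}$. For $t\le0$, let $m_k(t)$ be the least $m\ge0$ with $s_m\ge s_{n_k}+t$. Then $m_k(0)=n_k$, and (C1) implies $m_k(t)\to\infty$ and $s_{m_k(t)}-s_{n_k}\to t$. Define
$$\rho(t)=\operatorname{rad}\{w_{m_k(t)}\}\in[0,D_0].$$
By (3.7), $\rho(t)-Mt$ is nonincreasing. Hence $\rho$ is differentiable almost everywhere, and
$$\rho(0)-\rho(t)\le\int_t^0\rho'(s)\,ds.\tag{3.8}$$

*Step 2. A differential inequality.* Fix $\epsilon>0$, and put $\gamma=\gamma(\epsilon)$ and $c=\gamma\epsilon/2$. We claim that
$$\rho'(t)\le-c\quad\text{whenever }t<0,\ \rho(t)>\epsilon\text{ and }\rho'(t)\text{ exists}.\tag{3.9}$$

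Suppose $\rho'(t)>-c$ at such a point. Let $q\in F$ be a center of $\{w_{m_k(t)}\}$ and put $d_n=\|w_n-q\|$. Take $\delta$ from Lemma 2.5 for $B=\{w_n:n\ge0\}$, this $q$, $u=f(q)$ and $\eta=c\epsilon/2$. Choose $h\in(0,-t)$ so small that
$$\rho(t+h)>\rho(t)-ch,\qquad(2M+c)h<\min\{\delta,\rho(t)-\epsilon\}.$$
Write $m_k=m_k(t)$ and $m_k'=m_k(t+h)$. Then
$$\lim_{\mathcal U}(d_{m_k'}-d_{m_k})\ge\rho(t+h)-\rho(t)>-ch,\qquad s_{m_k'}-s_{m_k}\to h.$$
So for most $k$ there is an index $l_k$ with $m_k<l_k\le m_k'$ and
$$d_{l_k}>d_{l_k-1}-c\alpha_{l_k}.\tag{3.10}$$
For the other $k$ put $l_k=m_k'$. Applying (3.7) to the pairs $l_k\le m_k'$ and $m_k\le l_k$, we get
$$\operatorname{rad}\{w_{l_k}\}\ge\rho(t+h)-Mh>\rho(t)-(M+c)h>\epsilon,$$
$$\lim_{\mathcal U}d_{l_k}\le\rho(t)+Mh\le\operatorname{rad}\{w_{l_k}\}+\delta.$$

Choose $j_k\in J(w_{l_k}-q)$. The second line and Lemma 2.5 show that $\langle f(q)-q,j_k\rangle<c\epsilon$ for most $k$. The first line, (3.5) and $\alpha_{l_k}\to0$ show that $d_{l_k}>\epsilon$ and $d_{l_k-1}>\epsilon$ for most $k$. For these $k$, apply (3.6) with $n=l_k$ and $D=d_{l_k-1}$, and divide by $d_{l_k}$:
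$$d_{l_k}\le d_{l_k-1}-\gamma\epsilon\alpha_{l_k}+c\alpha_{l_k}=d_{l_k-1}-c\alpha_{l_k}.$$
This contradicts (3.10) and proves (3.9).

*Step 3. The radius vanishes.* Suppose $\rho(0)>\epsilon$. Let $a=\sup\{t\le0:\rho(t)\le\epsilon\}$, with $\sup\emptyset=-\infty$. Since $\rho(t)\ge\rho(0)-M|t|$, we have $a<0$. By (3.8) and (3.9),
$$\rho(t)\ge\rho(0)+c|t|,\quad a<t\le0.$$
As $\rho$ is bounded, $a$ is finite. We can therefore choose $t'\le a<t\le0$ with $\rho(t')\le\epsilon$ and $t-t'$ arbitrarily small. Then $\rho(0)\le\rho(t)\le\epsilon+M(t-t')$, a contradiction.

Since $\epsilon$ was arbitrary, $\rho(0)=0$. By (H), a subsequence of $\{w_{n_k}\}$ converges to some $q\in F$. As $\|x_{n+1}-q\|\le\|w_n-q\|$, assertion (i) follows.

*Step 4. Convergence.* Under the assumptions of (ii), Step 3, the norm-to-weak\* continuity of $J$ and (3.1) give
$$\limsup_{n\to\infty}\langle f(x^*)-x^*,J(w_n-x^*)\rangle\le0.$$
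Fix $\epsilon>0$, and put $\gamma=\gamma(\epsilon)$ and $E_n=\max\{\epsilon,\|w_n-x^*\|\}$. For large $n$ the pairing above is at most $\gamma\epsilon^2$, and then
$$E_n-\epsilon\le(1-\gamma\alpha_n)(E_{n-1}-\epsilon).$$
This is trivial if $E_n=\epsilon$, and otherwise follows from (3.6) with $q=x^*$ and $D=E_{n-1}$. Since $\sum\alpha_n=\infty$, we get $E_n\to\epsilon$. Hence $w_n\to x^*$ and $x_n\to x^*$. □

**Theorem 3.3** *Let $C$ be a nonempty closed convex subset of a reflexive, centrally smooth Banach space $X$. Let $A$ be an accretive operator satisfying (1.1) with $F=A^{-1}0\ne\emptyset$, and let $f:C\to C$ be a Meir–Keeler contraction. Let $\{x_n\}$ be generated by (1.2) or (1.3) from any $x_1\in C$, where*
$$\sum_{n=1}^\infty\alpha_n=\infty,\qquad\lim_{n\to\infty}\frac{\alpha_n}{\min\{1,r_n^2\}}=0.$$

(i) *The sequence $\{x_n\}$ is relatively norm compact, and all its cluster points are zeros of $A$.*

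(ii) *If $X$ is smooth, then $\{x_n\}$ converges strongly to the unique solution $x^*\in A^{-1}0$ of (3.1).*

*Proof* Conditions (C1) and (3.4) hold, with $v_n=J^A_{r_n}x_n$ for (1.2) and $v_n=x_n$ for (1.3). So the sequences are bounded by Proposition 3.2, and for some $M_1>0$,
$$\|x_{n+1}-J^A_{r_n}x_n\|\le M_1\alpha_n.\tag{3.11}$$

We show that $\|x_n-J_1^Ax_n\|\to0$. Put $\beta_n=\min\{1,r_n^2\}$, so that $\sum\beta_n=\infty$. Fix $L>0$ and $p\in F$. For large $n$, let $m=m(n)\le n$ be the largest index with $\sum_{i=m}^n\beta_i\ge L$. Then $m(n)\to\infty$ and $\sum_{i=m}^n\beta_i\le L+1$, whence $\sum_{i=m}^n\alpha_i\to0$. By (3.11),
$$\|x_{n+1}-J^A_{r_n}\cdots J^A_{r_m}x_m\|\le M_1\sum_{i=m}^n\alpha_i\to0.$$
Lemma 2.8 now gives
$$\limsup_{n\to\infty}\|x_n-J_1^Ax_n\|\le2\sup_i\|x_i-p\|/\sqrt L,$$
and we let $L\to\infty$.

For (1.2) we have $w_n=x_{n+1}$, and for (1.3) we have $w_n-x_n\to0$. In both cases $\|w_n-J_1^Aw_n\|\to0$, so (H) holds by Lemma 2.7. Proposition 3.2(i) gives (i). If $X$ is smooth, Lemma 2.7 and Theorem 3.1 provide $x^*$, and Proposition 3.2(ii) gives (ii). □

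We now let the operator vary. Reflexivity is not assumed in the next two theorems.

**Theorem 3.4** *Let $X$ be centrally smooth, let $\{A_n\}$ be centered on $F$, let $f:C\to C$ be a Meir–Keeler contraction, and assume (C1) and (C2). Let $\{x_n\}$ be generated by (1.2) or (1.3), with $A_n$ in place of $A$ at step $n$. Then $\{x_n\}$ is relatively norm compact and its cluster points lie in $F$. If $X$ is smooth, it converges strongly to the solution of (3.1).*

*Proof* As before, (3.4) holds and the sequences are bounded. For (1.2),
$$(x_n-v_n)/r_n\in A_nv_n,\qquad w_n-v_n\to0.$$
For (1.3),
$$(w_{n-1}-x_n)/r_{n-1}\in A_{n-1}x_n,\qquad w_n-x_n\to0.$$
By (C2), whenever $n_k\to\infty$ the sequence $\{w_{n_k}\}$ differs from an approximate zero sequence by a null sequence. So (H) holds, and we apply Proposition 3.2 and Theorem 3.1. □

Each of the two geometric hypotheses of Theorem 3.4 is necessary for the corresponding conclusion.

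**Theorem 3.5** *Let $X$ be any real Banach space.*

(i) *If $X$ is not centrally smooth, there are $C$, a centered sequence $\{A_n\}$, a constant $f$, a point $x_1$ and parameters satisfying (C1) and (C2) for which neither algorithm produces a relatively compact sequence.*

(ii) *If $X$ is not smooth, there are such data, with $A_n=A$ independent of $n$ and $C$ two-dimensional, for which both algorithms diverge.*

*Consequently, either algorithm converges strongly for all data as in Theorem 3.4 if and only if $X$ is smooth and centrally smooth.*

*Proof* We first describe the parameters. Let $B_k$ be accretive operators with a common zero, let $f\equiv u=x_1$, and let $1<\lambda_k\to\infty$. Put
$$z_k=J^{B_k}_{\lambda_k}u,\qquad a_k=\lambda_k^{-1/2},\qquad b_k=\lambda_k^{1/2}.$$
The sequence $\{z_k\}$ is bounded. Since $(u-z_k)/\lambda_k\in B_kz_k$, the strict contractions
$$x\mapsto a_ku+(1-a_k)J^{B_k}_{b_k}x,\qquad x\mapsto J^{B_k}_{b_k}\big(a_ku+(1-a_k)x\big)$$
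have fixed points $z_k+a_k(u-z_k)$ and $z_k$, respectively.

Use $(A_n,\alpha_n,r_n)=(B_k,a_k,b_k)$ on the $k$th of a succession of finite blocks of indices. Make this block longer than $1/a_k$, and so long that both algorithms end it within $1/k$ of their fixed points. Then (C1) and (C2) hold, and each algorithm has a subsequence with $x_{n_k}-z_k\to0$.

(i) After translating and passing to a subsequence, there are a closed convex set $C$, a sequence $\{y_k\}$ that Δ-converges in $C$ to $0$, a point $u\in C$ and $j_k\in J(y_k)$ with $\inf_k\langle u,j_k\rangle>0$. Thus $\inf_k\|y_k\|>0$. By Δ-convergence, any norm cluster point of $\{y_k\}$ would equal $0$, so there is none.

Let $\theta_k(x)$ be the point of $[0,1]$ nearest to $\langle x,j_k\rangle/\|y_k\|^2$. Then $P_kx=\theta_k(x)y_k$ defines a nonexpansive self-mapping of $C$ fixing $0$. Put $B_k=I-P_k$ and $\lambda_k=k+1$.

Up to a null sequence, an approximate zero sequence of $\{A_n\}$ has the form $\{t_iy_{k_i}\}$ with $t_i\in[0,1]$ and $k_i\to\infty$. For $x\in C$,
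$$\|t_iy_{k_i}-x\|\ge\|y_{k_i}-x\|-(1-t_i)\|y_{k_i}\|\ge\|t_iy_{k_i}\|-o(1).$$
So $0$ is a center, and $\{A_n\}$ is centered on $\{0\}$.

The function $\theta_k$ is constant on the segment from $u$ to $P_ku$. It follows that
$$z_k=\frac{u+\lambda_k\theta_k(u)y_k}{1+\lambda_k}.$$
Since $\inf_k\theta_k(u)>0$, the sequence $\{z_k\}$ has no convergent subsequence.

(ii) We use an oscillation at a corner of the norm, in the spirit of Kohlberg and Neyman [7]. Take a unit vector $e$ and distinct $g_+,g_-\in J(e)$. These functionals are linearly independent, so there is $u$ with $\langle u,g_\pm\rangle=\pm1$. Then $\|ae+bu\|\ge|a|+|b|$ for all real $a,b$.

The function $\psi(b)=\frac12b\sin\log|b|$, $\psi(0)=0$, is $1$-Lipschitz. Hence
$$T(ae+bu)=(a+\psi(b))e$$
is nonexpansive on $C=\operatorname{span}\{e,u\}$, and $T0=0$. Put $B_k=A=I-T$. This constant sequence is centered on $A^{-1}0$, because an approximate zero sequence converges along $\mathcal U$ to a zero. Direct calculation gives
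$$J^A_\lambda u=\frac{u}{1+\lambda}-\frac{\lambda\sin\log(1+\lambda)}{2(1+\lambda)}\,e.$$
With $\log(1+\lambda_k)=(k+\frac12)\pi$, both $e/2$ and $-e/2$ are cluster points of $\{z_k\}$. □

## 4 Application to Spaces with Opial's Condition

We call $J$ *weakly continuous at zero* if $y_k\rightharpoonup0$ and $j_k\in J(y_k)$ imply $j_k\to0$ weak\*. The spaces of [17] satisfy Opial's condition [5]. Once that condition is retained, weak continuity is needed only at the origin.

**Theorem 4.1** *Let $X$ be reflexive and satisfy Opial's condition.*

(i) *$X$ is centrally smooth if and only if $J$ is weakly continuous at zero.*

(ii) *Let $\emptyset\ne F\subset\bigcap_nA_n^{-1}0$. Then $\{A_n\}$ is centered on $F$ if and only if every weakly convergent approximate zero sequence has its limit in $F$.*

*Thus Theorem 3.3(ii) applies if $X$ is smooth and $J$ is weakly continuous at zero. These two conditions are necessary and sufficient for convergence for all data as in Theorem 3.4.*

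*Proof* Opial's condition, applied to subsequences, shows that a weak limit is a Δ-limit. It also shows that every weak subsequential limit of a sequence that Δ-converges in a closed convex set equals its Δ-limit. By reflexivity, the two kinds of convergence coincide. This gives (i), where for necessity we take $D=X$ in Definition 2.3.

For (ii), let $w\in C$ be the weak limit along $\mathcal U$ of a bounded sequence $\{y_k\}\subset C$, and let $x\ne w$. The weak topology is metrizable on bounded subsets of $\overline{\operatorname{span}}\{y_k\}$. So some subsequence converges weakly to $w$ while its distances to $w$ and $x$ tend to their $\mathcal U$-limits. By Opial's condition, $w$ is the unique center of $\{y_k\}$. Since $w$ is a weak subsequential limit, (ii) follows. The final assertions follow from Theorems 3.3–3.5. □

For instance, Theorem 3.3(i) applies to every $\ell^p$-sum of finite-dimensional spaces, $1<p<\infty$, whether or not these are smooth.

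**Example 4.2** On $\ell^2$ put
$$N(x)=\inf\Big\{\lambda>0:\sum_{k\ge1}(x_k/\lambda)^{2k}\le1\Big\},\qquad\|x\|^2=\|x\|_2^2+N(x)^2.$$
Since $\|x\|_\infty\le N(x)\le\|x\|_2$, this is an equivalent norm. Implicit differentiation shows that it is smooth and that, for $\lambda=N(x)>0$,
$$(Jx)_k=x_k+\lambda\frac{k(x_k/\lambda)^{2k-1}}{\sum_ii(x_i/\lambda)^{2i}},\qquad|(Jx)_k|\le(k+1)|x_k|.$$
So $J$ is weakly continuous at zero. Opial's condition then follows from
$$\|y+z\|^2\ge\|y\|^2+2\langle z,Jy\rangle+\|z\|_2^2.$$
Hence Theorem 3.3(ii) applies. However,
$$\lim_{n\to\infty}\|te_1+e_n\|^2=t^2+1+\max\{t^2,1\}$$
is not differentiable at $t=1$, so the norm is not uniformly Gâteaux differentiable. By the last paragraph of the proof of Lemma 2.4, the space has no weakly continuous duality mapping either.

## 5 Application to Orlicz Spaces

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. Let $\Phi:\Omega\times\mathbb R\to[0,\infty)$ be measurable in $\omega$, with each $\Phi(\omega,\cdot)$ even, convex and vanishing only at $0$. Assume the $\Delta_2$-condition
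$$\Phi(\omega,2t)\le K\Phi(\omega,t)+h(\omega),\qquad0\le h\in L^1.$$
Put $\varrho(x)=\int\Phi(\omega,x(\omega))\,d\mu$. The Musielak–Orlicz space $L^\Phi=\{x:\varrho(x)<\infty\}$ carries the Luxemburg norm $\|x\|=\inf\{\lambda>0:\varrho(x/\lambda)\le1\}$. We suppress $\omega$ from the notation.

**Theorem 5.1** (i) *If each $\Phi(\omega,\cdot)$ is differentiable, then $L^\Phi$ is smooth and centrally smooth. Hence Theorem 3.3(ii) applies whenever this space is reflexive.*

(ii) *Let $\Omega=[0,1]$ with Lebesgue measure, let $\Phi$ be independent of $\omega$, and let $L^\Phi$ be reflexive. Then (1.2) and (1.3) converge strongly for all data as in Theorem 3.3 if and only if $\Phi$ is differentiable.*

*Proof* By the $\Delta_2$-condition, the convex function $\varrho$ is bounded on bounded sets, hence continuous. The unit ball is $\{\varrho\le1\}$, the unit sphere is $\{\varrho=1\}$, and $\varrho(x)\le\|x\|$ on the ball.

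(i) Let $\phi=\partial_t\Phi$, which is continuous in $t$. Convexity gives
$$|\phi(a)b|\le\Phi(|a|+|b|)\le\Phi(2a)+\Phi(2b).\tag{5.1}$$
By dominated convergence, $\varrho$ is Gâteaux differentiable, with $\langle v,\varrho'(x)\rangle=\int\phi(x)v\,d\mu$. The nonzero functionals supporting the ball at a unit vector $x$ are therefore the positive multiples of $\varrho'(x)$. So the space is smooth and $\varrho'(x)=c(x)Jx$, where
$$1=\varrho(x)\le c(x)=\langle x,\varrho'(x)\rangle\le\varrho(2x)\le\kappa:=K+\|h\|_1.$$

Fix $v\in L^\Phi$ and $\epsilon>0$. For $N\in\mathbb N$ define the measurable function
$$m_N=\sup_{a,b\in\mathbb R}\Big\{|\phi(a)-\phi(b)||v|-2\epsilon\big(\Phi(2a)+\Phi(2b)\big)-N\Phi(a-b)\Big\}.$$
By (5.1), the expression in braces is at most $2\epsilon\Phi(2v/\epsilon)-\epsilon(\Phi(2a)+\Phi(2b))$. Thus $0\le m_N\le2\epsilon\Phi(2v/\epsilon)$, and for each $\omega$ the supremum can be restricted to a compact set independent of $N$. Continuity of $\phi$ then gives $m_N\to0$ pointwise. Choose $N$ with $\int m_N\,d\mu<\epsilon$. For unit vectors $x,y$ with $\|x-y\|\le1$,
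$$|\langle v,\varrho'(x)-\varrho'(y)\rangle|\le\epsilon+4\kappa\epsilon+N\|x-y\|.$$
So Lemma 2.4 applies.

(ii) Sufficiency follows from (i). Suppose $\Phi$ has different one-sided derivatives $\phi_\pm(t_0)$ at some $t_0\ge0$. Choose $t_1>0$ and disjoint sets $E,E'$ of positive measure such that $x=t_01_E+t_11_{E'}$ has $\varrho(x)=1$. The two functions $\phi_\pm(t_0)1_E+\phi_+(t_1)1_{E'}$ are subgradients of $\varrho$ at $x$ and are not proportional. So the space is not smooth, and Theorem 3.5(ii) applies. □

**Example 5.2** Let $\phi:[0,\infty)\to[0,\infty)$ be continuous, with $\phi(t)=t$ on $[0,1]$. For $k\ge0$, let it equal $2^k$ on $[2^k,2^{k+1}-1]$ and be affine on $[2^{k+1}-1,2^{k+1}]$. Put $\Phi(t)=\int_0^{|t|}\phi$. Then $t^2/4\le\Phi(t)\le t^2/2$, so $L^\Phi[0,1]$ is $L^2[0,1]$ with an equivalent norm, and Theorem 5.1 gives convergence.

This norm is not uniformly Gâteaux differentiable. Take $a>0$ with $\Phi(a)=1$, and put $v=1_{[1/2,1]}$. For large $b$, the function $x_b=av+b1_{[0,1/(2\Phi(b))]}$ is a unit vector, and
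$$\langle v,Jx_b\rangle=\frac{\phi(a)}{a\phi(a)+b\phi(b)/\Phi(b)}.$$
Both $\Phi(2^n)$ and $\Phi(2^n-1)$ are asymptotic to $4^n/3$. Hence $\|x_{2^n}-x_{2^n-1}\|\to0$, whereas $b\phi(b)/\Phi(b)$ tends to $3$ along $b=2^n$ and to $3/2$ along $b=2^n-1$.

## 6 Application to Nonexpansive Semigroups

A semigroup $\{T(t):t\ge0\}$ of nonexpansive self-mappings of $C$ is *uniformly asymptotically regular* if, for every $h\ge0$ and every bounded $B\subset C$,
$$\lim_{t\to\infty}\sup_{x\in B}\|T(h)T(t)x-T(t)x\|=0.$$
The next result extends [17, Theorems 4.5 and 4.6]. It needs no uniform smoothness, weakly continuous duality mapping or demicompactness.

**Theorem 6.1** *Let $X$ be reflexive, smooth and centrally smooth. Let $\{T(t)\}$ be a uniformly asymptotically regular nonexpansive semigroup on $C$ with common fixed point set $F\ne\emptyset$, and let $f:C\to C$ be a Meir–Keeler contraction. Assume (C1) and $t_n\to\infty$. Then (1.2) and (1.3), with $T(t_n)$ in place of $J^A_{r_n}$, converge strongly to the solution of (3.1).*

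*Proof* Suppose $\{y_k\},\{y_k'\}\subset C$ are bounded, $n_k\to\infty$ and $y_k-T(t_{n_k})y_k'\to0$. Then $\|y_k-T(h)y_k\|\to0$ for every $h$. As in Lemma 2.7, the set of centers of $\{y_k\}$ is nonempty, weakly compact, convex and invariant under the semigroup.

Bruck [3] proved that commuting nonexpansive self-mappings of a nonempty weakly compact convex set have a common fixed point, provided all its nonempty closed convex subsets have the fixed point property for nonexpansive mappings. By Lemma 2.2, $\{y_k\}$ therefore has a center in $F$.

It follows that $A_n=I-T(t_n)$ is centered on $F$, so Theorem 3.1 provides $x^*$. Both algorithms satisfy (3.4). They also satisfy (H), because $w_n-T(t_n)x_n\to0$ for the first and $w_n-T(t_{n-1})w_{n-1}\to0$ for the second. Apply Proposition 3.2(ii). □
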